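# Convexity of Ergodic Rate and Power Allocation Under Independent Fading: Two Specular Waves Preserve It, Three Can Destroy It

Claude

*Autonomous unpublished manuscript*

**Abstract**—The logarithm of the Shannon capacity of an unfaded link is concave in the logarithms of the transmitter powers. This fact convexifies joint congestion and power control for utilities that are concave in the log-rate. We ask which fading laws retain the property once the capacity is averaged. Paths fade independently, interference is treated as noise, and powers do not track the fading.

We give two scalar tests, one for direct paths and one for interfering paths, that together guarantee concavity in every network. Both are passed by any channel with at most two specular waves and any amount of diffuse Gaussian power. This includes Rician fading with every Rice factor, whereas the established sufficient condition fails for Rice factors above one. For the κ-μ family we find the exact boundary of concavity. Beyond that boundary, and for certain three-wave channels, proportionally fair allocation can have spurious local optima and is NP-hard under power limits. When the tests hold, we also give a power update without step-sizes that converges asynchronously for fixed positive prices.

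**Index Terms**—Cross-layer optimization, ergodic capacity, log-concavity, network utility maximization, power control, Rician fading.

## I. INTRODUCTION

The capacity that a wireless link offers to the transport layer depends on every transmitter power in the network. Choosing source rates and powers together therefore leads to a nonconvex network utility maximization (NUM). Chiang [2] convexified it by assuming a high signal-to-interference ratio (SIR). Papandriopoulos, Dey and Evans [1] removed that assumption by proving that the Shannon capacity is *(log, log)-concave*: its logarithm is concave in the log-powers.

That result concerns a snapshot of the channel. For fast Rayleigh fading, [1] inserts an average SIR and an outage margin into the snapshot formula. A link that codes across fades, however, is limited by the *average of the capacity*. Averaging does not preserve log-concavity in general, so we ask: **which fading laws preserve the (log, log)-concavity of the Shannon capacity?**

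The closest earlier work concerns outage. Kandukuri and Boyd [3] treated Rayleigh fading. Ng, Médard and Ozdaglar [4] treated all gains whose density in decibels is log-concave, and their condition also suffices for the average capacity. It excludes the standard line-of-sight model, Rician fading, as soon as the specular power exceeds the diffuse power. Recent work on Rician outage constraints instead fits a log-log convex model to samples [5].

We show that the average capacity needs no approximation in Rician fading. Our main results, all for independently fading paths, are these.

- Concavity in every network follows from a one-variable test on each path (Theorem 1).
- The tests hold for up to two specular waves with arbitrary amplitudes and diffuse power (Theorem 2). Concavity fails for some three-wave channels (Result 3).
- Under κ-μ fading, concavity holds in every network exactly when $\mu\ge1$ or $\kappa\mu$ is at most an explicit threshold (Theorem 3 and Result 4).
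- The failing laws just named can produce nonglobal local optima with two links and logarithmic utilities. Combined with unfaded paths and power limits, they make the NUM NP-hard (Theorem 6).

Our starting point is Hamdi's integral for the average capacity [7]. Its integrand need not be log-concave, so we study the signs of the mixed derivatives and then use homogeneity. The covariance inequality involved is a form of Chebyshev's inequality for functions with monotone running means, an idea that goes back to Biernacki [8].

Sections II and III state the model and the problem, and Section IV explains where the known argument stops. Section V proves the concavity results, which Section VI applies to the NUM. Section VII gives the converses.

## II. SYSTEM MODEL

### A. Network

As in [1], source $s$ sends at rate $x_s$ over a fixed set of links $L(s)$ and has an increasing, differentiable utility $U_s$. Link $l$ transmits with power $P_l>0$ and sees

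$$\mathrm{SIR}_l=\frac{P_lG_{ll}F_{ll}}{\sigma^2+\sum_{j\ne l}P_jG_{lj}F_{lj}}.$$

Here $\sigma^2>0$, $G_{ll}>0$ and $G_{lj}\ge0$ are constants. At each receiver the fading gains $F_{lj}$ are independent, positive almost surely, and of finite mean. Their laws may differ. The *ergodic capacity* is

$$C_l(\mathbf P)=E\log(1+\mathrm{SIR}_l).$$

### B. Fading Laws

An *$N$-wave* gain [9] has the form

$$F=\Big|\sum_{k=1}^N A_ke^{i\phi_k}+Z\Big|^2. \tag{1}$$

The amplitudes $A_k$ are fixed, the phases are uniform, and $Z$ is a circularly symmetric complex Gaussian, possibly zero. The phases and $Z$ are independent. The cases $N=0,1,2$ are Rayleigh, Rician and two-wave with diffuse power fading.

Up to scale, a *κ-μ* gain [10] is defined by

$$Ee^{-uF}=(1+u)^{-\mu}\exp\Big(-\frac{Ku}{1+u}\Big),\qquad \mu>0,\quad K=\kappa\mu\ge0. \tag{2}$$

It is Nakagami when $K=0$, and Rician with Rice factor $K$ when $\mu=1$.

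### C. Notation

The *elasticity* of a positive function $f$ is $uf'(u)/f(u)$. A smooth $f$ is (log, log)-concave exactly when its elasticity is nonincreasing. For a positive random variable $F$, put

$$\Lambda(u)=Ee^{-uF},\qquad J(t)=\int_0^t\Lambda(u)\,du,\qquad a(u)=-\frac{u\Lambda'(u)}{\Lambda(u)},$$

with a subscript naming the variable when needed. Note that $a\ge0$ and $a(0+)=0$. Throughout, $\tau=u/(1+u)$.

## III. THE ERGODIC DESIGN PROBLEM

We study the canonical problem of [1] with ergodic capacities and a power weight $\omega\ge0$:

$$\max_{\mathbf x,\mathbf P>0}\ \sum_sU_s(x_s)-\omega\sum_lP_l\qquad\text{s.t.}\quad\sum_{s:\,l\in L(s)}x_s\le C_l(\mathbf P)\quad\forall l. \tag{3}$$

The problem *with power limits* also requires $P_l^{\min}\le P_l\le P_l^{\max}$. By *logarithmic utilities* we mean $U_s=w_s\log x_s$ with $w_s>0$. These describe TCP Vegas and proportional fairness.

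## IV. PRIOR TREATMENT: LOG-CONCAVITY IN DECIBELS

Prékopa's theorem [6] states that if $f(\mathbf y,\mathbf z)$ is log-concave, then so is $\int f(\mathbf y,\mathbf z)\,d\mathbf z$. Suppose that every $\log F_{lj}$ has a log-concave density. The probability of meeting an SIR target is then (log, log)-concave [4, Thm. 1]. Prékopa's theorem and [1, Result 4] give the same conclusion for $C_l$. We regard this case, which contains Rayleigh, Nakagami and log-normal fading, as known.

For a Rician gain, (2) gives $a=\tau+K\tau(1-\tau)$. If $K>1$, this decreases near $\tau=1$, so $\Lambda$ is not (log, log)-concave. Now consider a Rayleigh direct path with one Rician interferer. As a function of the interferer's power, the success probability is a constant times a rescaled $\Lambda$. Hence both the hypothesis and the conclusion of [4, Thm. 1] fail for $K>1$, and the ergodic capacity requires a different argument.

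## V. ERGODIC CAPACITY CONVEXITY PROPERTIES

### A. Two Scalar Tests

*Definition:* A positive random variable belongs to the **interferer class** $\mathcal I$ if $J$ is (log, log)-concave. It belongs to the **direct class** $\mathcal D$ if $1-\Lambda$ is (log, log)-concave.

Both classes are invariant under scaling. Both contain the positive constants, because $1-e^{-u}$ has the decreasing elasticity $u/(e^u-1)$.

Integration by parts shows that the running mean of $a$ is

$$\bar a(t):=\frac1{J(t)}\int_0^ta\Lambda\,du=1-\frac{t\Lambda(t)}{J(t)}<1.$$

Since $\bar a'=(a-\bar a)\Lambda/J$, we have

$$F\in\mathcal I\iff\bar a\text{ is nondecreasing}\iff a\ge\bar a. \tag{4}$$

When $EF<\infty$, let $\hat F$ be the size-biased version of $F$, whose Laplace transform is $-\Lambda'/EF$. Let $F^e$ be $\hat F$ times an independent uniform variable on $(0,1)$. Its transform is $(1-\Lambda(u))/(uEF)$.

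**Lemma 1:**

(a) If $\min(a,1)$ is nondecreasing, then $F\in\mathcal I$.

(b) Let $EF<\infty$. Then $F\in\mathcal D$ if and only if $\hat F\in\mathcal I$, and in that case $F^e\in\mathcal I$.

(c) Let $F\in\mathcal I$, and let $w$ be positive, bounded, smooth and nonincreasing. Then for all $t>0$,

$$\int_0^t\big(a(t)-a(u)\big)\Lambda(u)w(u)\,du\ge0.$$

*Proof:* (a) If $a(t)\ge1$, then $a(t)>\bar a(t)$. Otherwise $a(u)\le a(t)$ for all $u\le t$, so again $a(t)\ge\bar a(t)$.

(b) The equivalence follows from $J_{\hat F}=(1-\Lambda)/EF$. The function $a_{F^e}$ is one minus the elasticity of $1-\Lambda$. It is therefore nondecreasing, and (a) applies.

(c) For $v\le t$, (4) gives

$$H(v):=\int_0^v\big(a(t)-a(u)\big)\Lambda(u)\,du=\big(a(t)-\bar a(v)\big)J(v)\ge0.$$

The required integral equals $w(t)H(t)-\int_0^tHw'\,du\ge0$. ■

### B. From Single Paths to Networks

We treat the noise as an unfaded interferer with its own power variable.

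**Theorem 1:** Let $F_0\in\mathcal D$ and $F_1,\dots,F_n\in\mathcal I$ be independent, with $EF_0<\infty$ and $F_n\equiv1$. Put $q_j=e^{y_j}$ and

$$c=E\log\Big(1+\frac{q_0F_0}{\sum_{j=1}^nq_jF_j}\Big).$$

The Hessian of $\log c$ in $\mathbf y$ has nonnegative off-diagonal entries and zero row sums, and is negative semidefinite. In particular, $C_l$ is (log, log)-concave whenever $F_{ll}\in\mathcal D$ and $F_{lj}\in\mathcal I$ for all $j\ne l$.

*Proof:* For $X,T>0$ we have $\log(1+X/T)=\int_0^\infty(1-e^{-uX})e^{-uT}du/u$. Taking expectations, as in [7], gives

$$c=q_0\,EF_0\int_0^\infty\rho(u)\,du,\qquad\rho=\prod_{j=0}^n\Lambda_j. \tag{5}$$

Here $\Lambda_0$ is the Laplace transform of $q_0F_0^e$, and $\Lambda_j$ is that of $q_jF_j$ for $j\ge1$. All these variables lie in $\mathcal I$, the first by Lemma 1(b). Write $a_j=-u\Lambda_j'/\Lambda_j$, so that $\partial\Lambda_j/\partial y_j=-a_j\Lambda_j$.

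The first two $y_j$-derivatives of each $\Lambda_j$ are bounded. The noise factor $\Lambda_n=e^{-uq_n}$ and its derivatives decay exponentially. We may therefore differentiate (5) twice under the integral.

For $i\ne j$, define

$$N(t)=\int_0^t\rho,\qquad N_i(t)=\int_0^ta_i\rho,\qquad N_{ij}(t)=\int_0^ta_ia_j\rho,$$

and $\Gamma=N_{ij}-N_iN_j/N$. The Hessian entry is $H_{ij}=\Gamma(\infty)/N(\infty)$. We have $\Gamma(0+)=0$ and

$$\Gamma'=\rho\Big(a_i-\frac{N_i}N\Big)\Big(a_j-\frac{N_j}N\Big).$$

Lemma 1(c), with $w=\prod_{k\ne i}\Lambda_k$, shows that the first bracket is nonnegative. The same holds for the second, so $H_{ij}\ge0$.

Multiplying all $q_j$ by a common factor leaves $c$ unchanged, so the rows of $H$ sum to zero. Hence, for every real vector $\mathbf v$,

$$\mathbf v^TH\mathbf v=-\sum_{i<j}H_{ij}(v_i-v_j)^2\le0.$$

To obtain $C_l$, drop the paths with zero gain, fix $q_n=\sigma^2$, and let the other variables be the products $G_{lj}P_j$. ■

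### C. Operations That Preserve the Tests

**Result 1:**

(a) Both classes are closed under multiplication by an independent factor whose logarithm has a log-concave density.

(b) Both classes contain every positive variable with a log-concave density.

(c) $\mathcal I$ is closed under independent sums.

*Proof:* (a) Call the factor $S$. Apply Prékopa's theorem, in the variables $\log t$ and $\log S$, to

$$J_{FS}(t)=E[J_F(tS)/S],\qquad 1-\Lambda_{FS}(t)=E[1-\Lambda_F(tS)].$$

(b) Tilting the density by $e^{-uF}$ preserves log-concavity. A nonnegative log-concave variable has variance at most its squared mean [11]. Writing $E_u$ and $\mathrm{Var}_u$ for the tilted moments, we have $a=uE_uF$ and

$$ua'=a-u^2\mathrm{Var}_uF\ge a-a^2.$$

Thus $a$ increases wherever $a<1$, and Lemma 1(a) gives $F\in\mathcal I$. The density of $\hat F$ is also log-concave, so $F\in\mathcal D$ by Lemma 1(b).

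(c) A sum has $\Lambda=\Lambda_1\Lambda_2$ and $a=a_1+a_2$. Apply Lemma 1(c) to each summand, with the other transform as $w$. Adding the two inequalities gives $a\ge\bar a$. ■

Part (a) allows independent log-normal shadowing on top of any law that passes the tests. We next add diffuse scattering.

**Result 2:** Let $F=|\sqrt S+Z|^2$, where $S>0$ and $Z$ is an independent circularly symmetric complex Gaussian.

(a) If $S\in\mathcal I$, then $F\in\mathcal I$.

(b) If $S\in\mathcal D$ and $2a_S\ge1-\Lambda_S^2$, then $F\in\mathcal D$.

*Proof:* By scaling, take $E|Z|^2=1$. Conditioning on $S$ and using (2) with $\mu=1$ gives

$$\Lambda_F(u)=(1-\tau)\Lambda_S(\tau).$$

(a) A change of variable yields $J_F(u)=\int_0^\tau\Lambda_S(v)(1-v)^{-1}dv$. Therefore

$$\frac{J_F(u)}{u\Lambda_F(u)}=\frac{J_S(\tau)}{\tau\Lambda_S(\tau)}\cdot\frac{\int_0^\tau\Lambda_S(v)(1-v)^{-1}dv}{\int_0^\tau\Lambda_S(v)\,dv}.$$

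The first factor is nondecreasing by hypothesis. The second is a running mean of an increasing function. So the elasticity of $J_F$ is nonincreasing.

(b) Put $b=\Lambda_S(\tau)$ and $p=1-b$. Let $\xi=a_S(\tau)b/p$ be the elasticity of $1-\Lambda_S$ at $\tau$. It is nonincreasing by hypothesis, and at most one because $1-\Lambda_S$ is concave and vanishes at zero. The second hypothesis gives $\xi\ge b(1+b)/2$, whence

$$(1-\xi)^2\le\frac{p^2(2+b)^2}4=p\,\frac{4-3b^2-b^3}4\le p. \tag{6}$$

We have $1-\Lambda_F=(1-\tau)(u+p)$ and $-u\Lambda_F'=(1-\tau)^2(ub+\xi p)$. With $w=u/(u+p)$, the elasticity of $1-\Lambda_F$ is thus

$$\Xi=(1-\tau)\big[wb+(1-w)\xi\big].$$

Let a dot denote $u\,d/du$. Then

$$\dot b=-(1-\tau)\xi p,\qquad\dot w=w(1-w)\big[\tau+(1-\tau)(1-\xi)\big],$$

and

$$\frac{\dot\Xi}{1-\tau}=-\tau\big[wb+(1-w)\xi\big]+\dot w(b-\xi)+w\dot b+(1-w)\dot\xi.$$

If $b\le\xi$, every term is nonpositive. Otherwise, drop the factor $1-w$ from $\dot w$ and discard two nonpositive terms to get

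$$\frac{\dot\Xi}{(1-\tau)w}\le-\tau\xi+(1-\tau)\big[(1-\xi)(b-\xi)-\xi p\big].$$

The last bracket equals $(1-\xi)^2-p$, which is nonpositive by (6). ■

### D. Channels With at Most Two Specular Waves

**Theorem 2:** Every gain (1) with $N\le2$ that is not identically zero belongs to $\mathcal I\cap\mathcal D$.

*Proof:* Result 1(b) covers the Rayleigh case. Otherwise, circular symmetry lets us write $F=|\sqrt S+Z|^2$ in law, where

$$S=(A_1-A_2)^2+2A_1A_2Y,\qquad Y=1-\cos\phi,$$

and $\phi$ is uniform. It suffices to verify the three hypotheses of Result 2.

*1) $S\in\mathcal I$:* In terms of modified Bessel functions,

$$\Lambda_Y=e^{-u}I_0(u),\qquad J_Y=ue^{-u}\big(I_0(u)+I_1(u)\big).$$

The elasticity of $J_Y$ is $1/(1+R)$, where $R=I_1/I_0=(\log I_0)'$. Since $I_0$ is a moment generating function, $R$ is increasing. Thus $Y\in\mathcal I$, and Result 1(c) gives $S\in\mathcal I$.

*2) $2a_S\ge1-\Lambda_S^2$:* For $Y$ we have $a=u(1-R)\le u$. The Bessel identity $R'=1-R/u-R^2$ becomes $ua'=a^2+u(1-2a)$. Therefore $Q=(1-2a)/\Lambda_Y^2$ satisfies

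$$uQ'=-\frac{2a^2+2(u-a)(1-2a)}{\Lambda_Y^2},$$

which is negative whenever $Q\ge0$. As $Q(0+)=1$, we get $Q\le1$, which is the claim for $Y$.

For constants the claim is $2u\ge1-e^{-2u}$. The claim is invariant under scaling. It also passes to independent sums, because $(1-\alpha)+(1-\beta)\ge1-\alpha\beta$ on $[0,1]^2$.

*3) $S\in\mathcal D$:* We may assume $S$ is not constant. Its density is then

$$f(x)=\frac1{\pi\sqrt{(x-\alpha)(\beta-x)}}$$

on an interval $(\alpha,\beta)$ with $\alpha\ge0$. For $x=\alpha+d$ in this interval,

$$E[S;S\le x]\le\frac1{\pi\sqrt{\beta-x}}\int_0^d\frac{\alpha+z}{\sqrt z}\,dz=f(x)\Big(2\alpha d+\frac23d^2\Big)\le x^2f(x).$$

Hence $E[S;S\le x]/x$ is nondecreasing on $(\alpha,\beta)$.

The elasticity of $M(x)=E\min(S,x)$ is one below $\alpha$ and zero above $\beta$. In between it equals

$$\Big(1+\frac{E[S;S\le x]}{x\Pr\{S>x\}}\Big)^{-1},$$

which is nonincreasing. So $M$ is (log, log)-concave. Finally,

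$$1-\Lambda_S(u)=u\int_0^\infty M(v/u)e^{-v}dv.$$

Prékopa's theorem in the variables $\log u$ and $\log v$ gives $S\in\mathcal D$. ■

### E. The κ-μ Family

For $0<\mu<1$, define

$$D(\mu,K)=\sum_{k=0}^\infty\frac{K^k}{k!\,(k+\mu-1)}.$$

As $K$ grows from zero, $D$ increases strictly from $-1/(1-\mu)$ to infinity. Let $K^*(\mu)$ be its unique zero. For example, $K^*(1/2)\approx0.854$.

**Theorem 3:** Every κ-μ gain belongs to $\mathcal D$. It belongs to $\mathcal I$ if $\mu\ge1$, or if $\mu<1$ and $K\le K^*(\mu)$.

*Proof:* From (2),

$$a_F=\mu\tau+K\tau(1-\tau),\qquad a_{\hat F}=(\mu+2)\tau+K\tau(1-\tau)-\frac{\mu\tau}{\mu+K(1-\tau)}.$$

Both are concave in $\tau\in[0,1]$, and their values at $\tau=1$ are $\mu$ and $\mu+1$. After its maximum, a concave function stays at or above its final value. So $\min(a_{\hat F},1)$ is always nondecreasing, and $\min(a_F,1)$ is nondecreasing when $\mu\ge1$. Lemma 1(a) and (b) now give $F\in\mathcal D$ always, and $F\in\mathcal I$ for $\mu\ge1$.

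Let $\mu<1$. Integrating $\Lambda=e^{-K}\sum_kK^k(1+u)^{-\mu-k}/k!$ term by term gives

$$J(t)=e^{-K}\Big[\frac{t^{1-\mu}}{1-\mu}+D(\mu,K)+r(t)\Big], \tag{7}$$

where $r$ is bounded on $(0,\infty)$ and $r(\infty)=0$.

Up to the maximum of $a$, the inequality $a\ge\bar a$ is automatic. After that maximum we have $a\ge\mu$, so

$$B(t):=\int_0^t(\mu-a)\Lambda\,du=t\Lambda(t)-(1-\mu)J(t)$$

is nonincreasing there. Since $t\Lambda(t)=e^{-K}t^{1-\mu}+o(1)$, (7) gives $B(\infty)=-(1-\mu)e^{-K}D$. If $D\le0$, then $B\ge0$ after the maximum, which means $\bar a\le\mu\le a$. The result follows from (4). ■

## VI. GLOBALLY OPTIMAL ALLOCATION

In this section every direct gain lies in $\mathcal D$ and every interfering gain lies in $\mathcal I$. Different paths may follow different laws from Section V.

### A. The Convex Problem

**Theorem 4:** If each $U_s(e^z)$ is concave in $z$, then (3), with or without power limits, is convex in $(\log\mathbf x,\log\mathbf P)$. Every local optimum and every Karush–Kuhn–Tucker (KKT) point of (3) is globally optimal.

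*Proof:* We use the transformation of [1]. With $\tilde x_s=\log x_s$ and $\tilde P_l=\log P_l$, the objective is concave and the limits are linear. The capacity constraints become

$$\log\sum_{s:\,l\in L(s)}e^{\tilde x_s}-\log C_l(e^{\tilde{\mathbf P}})\le0,$$

whose left sides are convex by Theorem 1. Local optima correspond under the change of variables. A KKT point of (3) with capacity multipliers $\nu_l$ gives a KKT point of the convex problem with multipliers $\lambda_l=\nu_lC_l$. ■

### B. Link Algorithm

For fixed congestion prices $\lambda_l$, dual decomposition leaves the physical layer with

$$\max_{\mathbf P>0}\ \sum_l\big(\lambda_l\log C_l(\mathbf P)-\omega P_l\big). \tag{8}$$

Let $V_n$ denote the interference plus noise at receiver $n$. For $n\ne l$, define

$$\Delta_l=\frac{\partial\log C_l}{\partial\log P_l}=\frac1{C_l}E\frac{\mathrm{SIR}_l}{1+\mathrm{SIR}_l},\qquad\pi_{nl}=-\frac{\partial\log C_n}{\partial P_l}=\frac{G_{nl}}{C_n}E\frac{F_{nl}\,\mathrm{SIR}_n}{V_n(1+\mathrm{SIR}_n)}.$$

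Each is determined by the channel statistics at one receiver. Receiver $n$ reports $\lambda_n\pi_{nl}$ to transmitter $l$, which updates

$$P_l\leftarrow T_l(\mathbf P):=\Big(\frac{\lambda_lP_l\Delta_l}{\omega+\sum_{n\ne l}\lambda_n\pi_{nl}}\Big)^{1/2}. \tag{9}$$

The convergence proof follows the monotone-iteration method of Yates [12]. Monotonicity was also used for interference pricing without fading in [13]. Here it comes from the sign pattern in Theorem 1.

**Theorem 5:** Let $\omega>0$ and all $\lambda_l>0$. From any positive start, (9) converges to the unique maximizer of (8). Updates may be asynchronous, provided every link updates infinitely often and outdated values are eventually discarded.

*Proof:* The objective of (8) is strictly concave in the log-powers. It attains its maximum, since $C_l\le P_lG_{ll}EF_{ll}/\sigma^2$. The maximizer $\mathbf P^*$ is the only stationary point, and hence the only positive fixed point of $T$.

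We claim that $T$ is nondecreasing in all powers and in $\sigma^2$. By Theorem 1, $\Delta_l$ is nondecreasing and $\pi_{nl}$ is nonincreasing in $\sigma^2$ and in each $P_j$ with $j\ne l$. For the variable $P_l$, write

$$P_l\Delta_l=\frac{P_l}{C_l}\,E\frac{\mathrm{SIR}_l}{1+\mathrm{SIR}_l}.$$

Both factors are nondecreasing, the first because $C_l$ is concave in $P_l$ and vanishes at zero. By (5), $C_n$ is a positive mixture of exponentials in $P_l$, so it is log-convex in $P_l$. Thus $\pi_{nl}$ is nonincreasing in $P_l$, and the claim follows.

Scaling both $\mathbf P$ and $\sigma^2$ by $\alpha\ge1$ fixes $\Delta_l$ and divides $\pi_{nl}$ by $\alpha$. With monotonicity in $\sigma^2$, this gives $T(\alpha\mathbf P)\le\alpha T(\mathbf P)$.

Choose $\alpha$ so that the start lies between $\mathbf P^*/\alpha$ and $\alpha\mathbf P^*$. The boxes $[T^k(\mathbf P^*/\alpha),T^k(\alpha\mathbf P^*)]$ are nested. Their corners converge to fixed points, so the boxes shrink to $\mathbf P^*$. Once all values in use lie in box $k$, every later update lies in box $k+1$. Induction on $k$ completes the proof. ■

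## VII. LIMITS OF CONVEXIFICATION

Call a gain $F$ *obstructive* if the smooth function

$$\psi(z)=\log E\frac1{1+e^zF}$$

is not concave. The expectation is the limit of $\epsilon^{-1}E\log(1+\epsilon F_0/(1+e^zF))$ as $\epsilon\to0$, for any independent unit-mean $F_0$. One obstructive interferer therefore destroys the (log, log)-concavity of a sufficiently weak link. By Theorem 1, an obstructive gain cannot lie in $\mathcal I$.

### A. Examples

**Result 3:** For all sufficiently small $\eta>0$, the three-wave gain

$$F_\eta=\big|(2-\eta)e^{i\phi_1}+e^{i\phi_2}+e^{i\phi_3}\big|^2$$

is obstructive. It remains so when sufficiently weak diffuse power or further waves are added.

*Proof:* The last two waves have combined amplitude $2\cos\theta$, with $\theta$ uniform on $[0,\pi/2]$. Put $A=2-\eta$. Averaging over $\phi_1$ gives, for $v>0$,

$$E\frac1{v+F_\eta}=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{[v+(A-2\cos\theta)^2]\,[v+(A+2\cos\theta)^2]}}.$$

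Fix $\delta>0$, set $v=(\eta/\delta)^2$, and substitute $\theta=v^{1/4}t$. As $\eta\to0$, we have $(A-2\cos\theta)/\sqrt v\to t^2-\delta$ and $A+2\cos\theta\to4$. For $\eta\le1$, these two quantities are at least $8t^2/\pi^2-\delta$ and $1$, respectively. Dominated convergence gives

$$v^{1/4}E\frac1{v+F_\eta}\longrightarrow\frac{k(\delta)}{2\pi},\qquad k(\delta)=\int_0^\infty\frac{dt}{\sqrt{1+(t^2-\delta)^2}}. \tag{10}$$

Now $k'(0)=\int_0^\infty t^2(1+t^4)^{-3/2}dt>0$. So $\log k(e^y)$ approaches a finite limit from strictly above as $y\to-\infty$. A concave function with a finite limit at $-\infty$ is nonincreasing. Hence $\log k(e^y)$ strictly violates concavity at some three points.

At $\delta=e^y$, the logarithm of the left side of (10) is $\psi(z)+3z/4$, where $z=2y-2\log\eta$. The violation therefore passes to $\psi$ for all small $\eta$. For fixed $\eta$, it survives weak additional components by bounded convergence. ■

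**Result 4:** A κ-μ gain with $\mu<1$ and $K>K^*(\mu)$ is obstructive.

*Proof:* Integration by parts gives

$$E\frac1{1+qF}=\int_0^\infty e^{-v}\Lambda(qv)\,dv=\frac1q\int_0^\infty e^{-v}J(qv)\,dv.$$

By (7) and dominated convergence, as $q\to\infty$,

$$q^\mu E\frac1{1+qF}=e^{-K}\Big[\Gamma(1-\mu)+\big(D(\mu,K)+o(1)\big)q^{\mu-1}\Big],$$

where $\Gamma$ is now the gamma function. Since $D>0$, the function $\psi(z)+\mu z$ approaches a finite limit from strictly above as $z\to+\infty$. No concave function does so. ■

### B. Local Optima and Hardness

Sum-rate maximization is NP-hard even without fading [14]. The next result concerns logarithmic utilities, for which the unfaded problem is convex. The difficulty is thus caused by the fading law alone.

**Theorem 6:** Fix an obstructive gain $F$, and consider (3) with single-hop sources and logarithmic utilities.

(a) Some two-link network with one interfering path, distributed as $F$, has a local optimum that is not global. The direct paths may have any prescribed laws of finite mean.

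(b) Allow power limits, and let each path be either unfaded or distributed as $F$. There is a constant $\gamma>0$, depending only on $F$, such that finding powers whose best utility is within $\gamma/4$ of the optimum is NP-hard.

*Proof:* For given powers, the optimal rates are $x_l=C_l(\mathbf P)$. We eliminate them.

(a) Choose $z_1<z_2$ and $\theta$ such that $\psi'(z_1)<-\theta<\psi'(z_2)$. Since $\psi'<0$, we have $\theta>0$. Take utility weights $\theta$ and $1$, and set

$$\omega=\sigma^2=1,\qquad G_{11}=G_{22}=\epsilon,\qquad G_{12}=0,\qquad G_{21}=g.$$

Put $z=\log(gP_1)$. Up to additive constants, as $\epsilon\to0$ the objective converges locally uniformly to

$$h(z)+\log P_2-P_2,\qquad h(z)=\theta z+\psi(z)-e^z/g.$$

For large $g$ we have $h'(z_1)<0<h'(z_2)$. The minimum of $h$ on $[z_1,z_2]$ is then attained at an interior point $z_*$. Since $h\to-\infty$ at both ends of the line, it attains a maximum on each side of $z_*$, and both exceed $h(z_*)$. If they are equal, a slight increase of $\theta$ makes them unequal while keeping both above $h(z_*)$.

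There is thus a compact rectangle in $(z,P_2)$ on which the maximum of the limit exceeds all boundary values but is below the value at some outside point. These strict inequalities persist for small $\epsilon$, and give a nonglobal local optimum.

(b) Choose rationals $g>0$ and $r>1$ such that $\psi''>0$ on $[\log(g/r),\log(gr)]$. The function

$$\varphi(d)=\psi(\log g+d)+\psi(\log g-d)$$

is even and strictly convex for $|d|\le\log r$. Put $\gamma=\varphi(\log r)-\varphi(0)>0$.

We reduce from unweighted MAX-CUT, which is NP-hard [15]. Take a graph with $m$ edges, no isolated vertices, and maximum cut size $m^*$. Set $\omega=0$ and $\sigma^2=\epsilon$, and create two kinds of link.

- Each vertex $i$ has a link with $P_i\in[1,r]$, utility weight $\deg(i)$, and unfaded direct gain $\epsilon^2$.
- Each ordered pair $(i,j)$ of adjacent vertices has a link with power fixed at one, utility weight one, and unfaded direct gain $\epsilon$. Its receiver hears link $i$ with unfaded gain one, and link $j$ with gain $gF$.

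All other cross gains vanish. With $y_i=\log P_i$, uniformly over the allowed powers,

$$\log C_i=\log\epsilon+y_i+O(\epsilon),$$

$$\log C_{(i,j)}=\log\epsilon-y_i+\psi(\log g+y_j-y_i)+O(\epsilon).$$

The linear terms cancel in the objective, which becomes

$$4m\log\epsilon+\sum_{\text{edges }\{i,j\}}\varphi(y_i-y_j)+O(m\epsilon).$$

Choose a rational $\epsilon$ of order $1/m$ that makes the error at most $\gamma/8$.

Round each $y_i$ independently to $\log r$ with probability $p_i=y_i/\log r$, and to zero otherwise. Jensen's inequality gives

$$\sum\varphi(y_i-y_j)\le m\varphi(0)+\gamma\chi(\mathbf p),\qquad\chi(\mathbf p)=\sum\big[p_i(1-p_j)+p_j(1-p_i)\big],$$

with equality when every $p_i\in\{0,1\}$. Since $\chi(\mathbf p)$ is an expected cut size, $\chi(\mathbf p)\le m^*$.

Powers within $\gamma/4$ of the optimum must therefore satisfy $m^*-\frac12\le\chi(\mathbf p)\le m^*$. Evaluating $\chi(\mathbf p)$ to within $1/8$ reveals $m^*$. ■

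**Corollary 1:** Let all paths fade independently with one κ-μ law. The following are equivalent.

1. In every network, every $C_l$ is (log, log)-concave.
2. In every network with logarithmic utilities, every local optimum of (3) is global.
3. Either $\mu\ge1$, or $\mu<1$ and $\kappa\mu\le K^*(\mu)$.

*Proof:* Theorems 1 and 3 show that 3 implies 1. The proof of Theorem 4 shows that 1 implies 2. Result 4 and Theorem 6(a) show that 2 implies 3. ■

## VIII. CONCLUSION

The convexification of [1] extends to exact ergodic capacities well beyond the laws that are log-concave in decibels. For independent paths, it holds with any diffuse power and up to two specular waves, and two cannot be replaced by three. Within the κ-μ family its range is determined exactly.

Several questions remain. Our tests are sufficient, and we do not claim that they are necessary for general laws. We have not determined all the three-wave amplitudes that are obstructive. Correlated Rician paths and Rician outage constraints are also outside our results.

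## REFERENCES

[1] J. Papandriopoulos, S. Dey, and J. Evans, "Optimal and distributed protocols for cross-layer design of physical and transport layers in MANETs," *IEEE/ACM Trans. Netw.*, vol. 16, no. 6, 2008.

[2] M. Chiang, "Balancing transport and physical layers in wireless multihop networks: Jointly optimal congestion control and power control," *IEEE J. Sel. Areas Commun.*, vol. 23, no. 1, 2005.

[3] S. Kandukuri and S. Boyd, "Optimal power control in interference-limited fading wireless channels with outage-probability specifications," *IEEE Trans. Wireless Commun.*, vol. 1, no. 1, 2002.

[4] C. T. K. Ng, M. Médard, and A. Ozdaglar, "Completion time minimization and robust power control in wireless packet networks," arXiv:0812.3447.

[5] C. W. Tan and S. Chen, "DIFFRACT: Neuralized utility maximization for wireless networks by differentiable programming," arXiv:2606.07114, 2026.

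[6] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[7] K. A. Hamdi, "A useful lemma for capacity analysis of fading interference channels," *IEEE Trans. Commun.*, vol. 58, no. 2, 2010.

[8] M. Biernacki, "Sur une inégalité entre les intégrales due à Tchébyscheff," *Ann. Univ. Mariae Curie-Skłodowska, Sect. A*, vol. 5, 1951.

[9] G. D. Durgin, T. S. Rappaport, and D. A. de Wolf, "New analytical models and probability density functions for fading in wireless communications," *IEEE Trans. Commun.*, vol. 50, no. 6, 2002.

[10] M. D. Yacoub, "The κ-μ distribution and the η-μ distribution," *IEEE Antennas Propag. Mag.*, vol. 49, no. 1, 2007.

[11] R. E. Barlow and F. Proschan, *Mathematical Theory of Reliability*. New York: Wiley, 1965.

[12] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

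[13] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[14] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[15] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, no. 3, 1976.
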